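# Projection tests for sparse spiked covariance matrices with any number of spikes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Detection boundary; Large p small n; Power enhancement; Projection; Spiked covariance matrix

**AMS subject classification:** 62H15, 62C20, 60B20

**Abstract.** We test identity and sphericity of a $p\times p$ covariance matrix against spikes whose eigenvectors share an unknown support of known size $k$. The $n$ observations are elliptical with a concentrated radius, $k=p^{\gamma+o(1)}$, and $k\ln p=o(n)$. The number and sizes of the spikes are otherwise unrestricted. For $0<\gamma<1/2$ we find the minimax detection boundary, with exact constants, as a function of the whole vector of spikes. It is attained by one projection test, which searches over all supports and estimates no eigenvector. For $K$ equal spikes this boundary has five phases, and it is the same as with known support when $\ln p\ll K\ll\sqrt{k\ln p}$ in the sense that it equals the outlier threshold $\sqrt{k/n}$ of a single $k\times k$ block. For $1/2<\gamma<1$, the spectral part of the boundary remains exact provided that the spikes sum to $o(\sqrt{p/n})$.

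## 1. Introduction

Tests of identity and sphericity in high dimension, such as those in [15,26], are usually designed for general alternatives. In factor analysis and signal processing, the alternative of interest is the spiked covariance matrix of Johnstone [24].

Much is known when the directions of the spikes are unrestricted. A spike creates an outlying sample eigenvalue only above the threshold found in [3]. Below that threshold, Onatski et al. [28] obtained the power envelope for a fixed number of spikes; see also [5]. Ke [25] determined the phase transition for a growing number of equal spikes. The spherical integrals behind these likelihood ratios were evaluated in [19] for rank one, and to leading order in [21] for sublinear rank.

If the eigenvectors involve only $k$ variables, the detection rate for one spike is $\sqrt{k\ln(ep/k)/n}$, as long as this quantity is small. This is due to Berthet and Rigollet [10] and Cai et al. [14]. The latter authors also obtained this rate for identifying the number of jointly sparse spikes. Constants for rank-one models with $k$ proportional to $p$ were studied in [6,29]. These results do not determine how many sparse spikes, each undetectable alone, combine into a detectable signal.

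Guo and Cui [20] estimate the leading eigenvector from one part of the sample and test the variance of the other part in that direction. Their main theorem gives the power as a function of the largest spike. It assumes that this spike tends to zero and that its eigenvector is estimated consistently. To use the other spikes, they assume in addition that all eigenvalues are estimated uniformly well.

We replace these assumptions by joint sparsity, with $k=p^{\gamma+o(1)}$ known and $k\ln p=o(n)$, and keep their elliptical model. For $0<\gamma<1/2$ we determine which vectors of spikes are detectable, up to a factor $1+o(1)$ in their scale, and give one test that detects all of them. To our knowledge, even the order of this boundary was not known for a diverging number of sparse spikes. The two main new tools are a bound on the Wishart eigenvalue density that treats outliers and bulk fluctuations together, and a matching bound on the invariant likelihood ratio for arbitrary rank.

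Section 2 presents the test, its power and the lower bound. Section 3 combines the test with that of [20]. Section 4 treats equal spikes. The proofs are in the Appendix.

## 2. Spectral projection tests and their performance

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid $p$-vectors with covariance matrix $\Sigma$. For $\omega_1\ge\dots\ge\omega_k\ge0$, let $\mathcal S(\omega)$ be the set of matrices $I_p+V\operatorname{diag}(\omega)V^\top$, where $V$ is $p\times k$, has orthonormal columns, and has only $k$ nonzero rows. The number $K$ of positive $\omega_j$ may be anything from $1$ to $k$. We consider

$$\mathcal H_{10}:\Sigma=I_p\quad\text{vs.}\quad\mathcal H_{11}:\Sigma\in\mathcal S(\omega),\tag{1}$$

$$\mathcal H_{20}:\Sigma=\sigma^2I_p\quad\text{vs.}\quad\mathcal H_{21}:\Sigma/\sigma^2\in\mathcal S(\omega).\tag{2}$$

The mean, $\sigma^2$ and $\omega$ are unknown. The first of our two conditions is Condition (C1) of [20].

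**(A1)** $\mathbf X_i=\boldsymbol\mu+R_i\Sigma^{1/2}\mathbf U_i$, where $\mathbf U_i$ is uniform on the unit sphere, $R_i\ge0$ is independent of $\mathbf U_i$, $\mathrm E R_i^2=p$ and $\operatorname{var}(R_i^2)=O(p)$.

**(A2)** $p\to\infty$, $\ln k/\ln p\to\gamma\in(0,1)$ and $k\ln p=o(n)$.

Throughout, $L=k\ln(p/k)$, $M=\lceil\ln\ln p\rceil$ and $\lambda_j=\omega_j\sqrt{n/k}$.

### 2.1. Projection procedure

Let $S$ be the sample covariance matrix with divisor $N=n-1$. Put $\tilde S=S$ for (1) and $\tilde S=pS/\operatorname{tr}S$ for (2). We project the sample on each set $J$ of $k$ coordinates and use the entire spectrum $\tilde x_1\ge\dots\ge\tilde x_k$ of

$$\tilde Y_J=\{\tilde S_{JJ}-(1+y)I_k\}/\sqrt y,\qquad y=k/N.$$

For $\lambda\ge1$, let

$$f(\lambda)=\frac{\lambda^2-\lambda^{-2}}4-\ln\lambda,\qquad g(\lambda)=\lambda+\frac1\lambda,\qquad F\{g(\lambda)\}=f(\lambda).$$

Set $f=0$ on $[0,1]$ and $F=0$ on $(-\infty,2]$. Define Chebyshev polynomials by $C_m(z+z^{-1})=z^m+z^{-m}$. Put $e_1=-\sqrt y$ and $e_m=-(1-y)(-\sqrt y)^{m-2}$ for $m\ge2$. With $\delta=(k\ln p/n)^{1/4}+(\ln p)^{-1/4}$, the projection statistic is

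$$T_J=k\sum_{i=1}^kF(\tilde x_i-\delta)+\sum_{m=1}^M\frac{\{\operatorname{tr}C_m(\tilde Y_J)-ke_m\}^2}{4m}.\tag{3}$$

The first term scores outliers by the large deviation rate function of the largest eigenvalue [8]. The second measures the displacement of the bulk, in the basis that diagonalizes its fluctuations [23]. A related scan, based on signed triangles, is used for random graphs in [12].

### 2.2. Testing procedure

Very many small spikes are best seen on the diagonal. Put $Z_a=\sqrt{N/2}\,(\tilde S_{aa}-1)$ and $G(x)=\Pr\{(\chi^2_N-N)/\sqrt{2N}>x\}$. Let

$$q=\min\{1,(2-4\ln k/\ln p)_+\},\qquad u=\sqrt{2q\ln p},\qquad\delta'=p^{-1/2}\ln^2p,$$

and choose any sequence $h\to\infty$. The test $\psi$ rejects if one of the following occurs.

- **(R1)** $\max_{|J|=k}T_J>(1+\delta)L$.
- **(R2)** $\max_aZ_a>2\sqrt{\ln p}$.
- **(R3)** $\#\{a:Z_a>u+\delta'\}>pG(u)+\sqrt{pG(u)}\,\ln p$.
- **(R4)** $\sqrt{n/p}\,(\operatorname{tr}\tilde S-p)>h$.

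Rule (R3) is higher criticism [17] at a single threshold. Rule (R4) is void for (2).

**Theorem 1.** *Under (A1)–(A2), $\Pr(\psi=1)\to0$ under the null hypothesis in (1) and under that in (2).*

### 2.3. Performance of the tests

Two functions of the spikes govern the power:

$$D(\omega)=k\sum_jf(\lambda_j)+\sum_{m=1}^M\frac1{4m}\Big(\sum_j\lambda_j^m\Big)^2,\qquad\tau=\sum_j\omega_j.\tag{4}$$

The function $D$ plays the role of the information available when the support is known and the eigenvectors are not. For fixed rank, its two terms correspond to the supercritical and subcritical formulas of [19] and [28]. Since $f'(\lambda)/\lambda=(1-\lambda^{-2})_+^2/2$ is nondecreasing,

$$f(c\lambda)\ge c^2f(\lambda),\qquad D(c\omega)\ge c^2D(\omega)\qquad(c\ge1).\tag{5}$$

For $\gamma<1/2$, let

$$\tau^*=2k\sqrt{\frac{\rho\ln p}{n}},\qquad\rho=\begin{cases}(1-\sqrt\gamma)^2,&0<\gamma\le1/4,\\ 1/2-\gamma,&1/4<\gamma<1/2.\end{cases}$$

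Here $\rho$ is the curve of Ingster [22] and Donoho and Jin [17].

**Theorem 2.** *Assume (A1)–(A2) and fix $\epsilon\in(0,1)$. In (1) and in (2), the power of $\psi$ tends to one uniformly over all alternatives that satisfy at least one of the following:*

*(a) $D\{(1-\epsilon)\omega\}\ge L$;*

*(b) $\gamma<1/2$ and $(1-\epsilon)\tau\ge\tau^*$;*

*(c) the problem is (1) and $\tau\ge2h\sqrt{p/n}$.*

The converse holds even for Gaussian data with known mean, scale and spikes.

**Theorem 3.** *Assume (A2), fix $\epsilon\in(0,1)$, and let $\mathbf X_i\sim\mathcal N_p(0,\Sigma)$. Suppose that $D\{(1+\epsilon)\omega\}\le L$, and that either*

$$\gamma<1/2\ \text{ and }\ (1+\epsilon)\tau\le\tau^*,\qquad\text{or}\qquad\gamma>1/2\ \text{ and }\ \tau=o(\sqrt{p/n}).$$

*Then every sequence of tests $\phi$ satisfies $\inf_{\Sigma\in\mathcal S(\omega)}\mathrm E_\Sigma\phi\le\mathrm E_{I_p}\phi+o(1)$.*

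Thus, for $\gamma<1/2$, the detection boundary of both problems is the surface

$$\max\{D(\omega)/L,\ \tau/\tau^*\}=1.\tag{6}$$

**Remark 1.** For $\gamma>1/2$, the sequence $h$ may diverge arbitrarily slowly. The theorems therefore settle (1) outside the window $\tau\asymp\sqrt{p/n}$ and the surface $D(\omega)=L$. For (2) with $\gamma>1/2$, they leave open the alternatives below that surface for which $\tau\ne o(\sqrt{p/n})$. No lower bound is claimed at $\gamma=1/2$.

**Remark 2.** Like the minimax tests in [10,14], rule (R1) requires an exhaustive search. The results are asymptotic, and we make no claim about polynomial-time tests.

## 3. Power enhancement

Let $T_{\rm GC}$ be the split-sample statistic of [20] for (1) or (2), multiplied by $\sqrt{n_2/2}$, where $n_2$ is the size of the testing subsample. Theorem 1 of [20] states that $T_{\rm GC}\rightsquigarrow\mathcal N(0,1)$ under the null hypothesis if (A1) holds, $p\to\infty$, and $n_2/n$ has a limit in $(0,1)$. Following Fan et al. [18], we add a component that vanishes with high probability under the null.

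**Corollary 1.** *Under these conditions and (A2), $T_{\rm GC}+n\psi\rightsquigarrow\mathcal N(0,1)$ under the null hypothesis. The resulting test of asymptotic level $\alpha$ rejects whenever the test of [20] does. Its power tends to one uniformly over the alternatives of Theorem 2.*

This follows from Theorems 1–2, because $\psi\ge0$ and $T_{\rm GC}\ge-\sqrt n$. The enhanced test keeps every power guarantee in [20] and, for $\gamma<1/2$, attains (6).

## 4. Example: equal spikes

Let $\gamma<1/2$, and let there be $K$ spikes, all equal to $\lambda\sqrt{k/n}$. Then

$$D(\omega)=kKf(\lambda)+\frac{K^2}4\sum_{m\le M}\frac{\lambda^{2m}}m,\qquad\frac\tau{\tau^*}=\frac{K\lambda}{2\sqrt{\rho k\ln p}}.$$

Substituting in (6), and using $(\ln p)^M=p^{o(1)}$, gives the critical values $\lambda^*$ below, where $c\in(0,\infty)$. Under (A1)–(A2), $\psi$ is consistent if $\lambda\ge(1+\epsilon)\lambda^*$. No test has nontrivial minimax power if $\lambda\le(1-\epsilon)\lambda^*$.

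| Number of spikes | Critical value $\lambda^*$ |
|---|---|
| $K\ll\ln p$ | $2\sqrt{\ln(p/k)/K}$ |
| $K/\ln(p/k)\to c$ | the solution of $f(\lambda^*)=1/c$ |
| $\ln p\ll K\ll\sqrt{k\ln p}$ | $1$ |
| $K^2/(k\ln p)\to c$ | $\min\{1-e^{-4(1-\gamma)/c},\,4\rho/c\}^{1/2}$ |
| $\sqrt{k\ln p}\ll K\le k$ | $2\sqrt{\rho k\ln p}/K$ |

Whenever $K\to\infty$, the boundary is of smaller order than the rate $\sqrt{k\ln(p/k)/n}$ of [10,14]. In the third phase it does not depend on $K$, and equals the threshold at which a spike creates an outlier in the true $k\times k$ block. In the last two phases it lies below that threshold.

For $K\le k/2$, Theorem 4 of [14] shows that the principal subspace has no uniformly consistent estimator in spectral norm when $\lambda=O(\sqrt{\ln p})$. This covers the entire boundary. In particular, for $K=1$ the consistency assumption of [20] cannot hold uniformly there.

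## Appendix. Proofs

We write $c,C$ for positive constants and "w.h.p." for "with probability tending to one". Statements are proved along arbitrary parameter sequences, which gives uniformity and permits passing to subsequences. By scale invariance, $\sigma=1$. Haar matrices are Haar on the special orthogonal group. Put $b=5\sqrt{\ln p}$, so that $b^M=p^{o(1)}$.

If $NW$ is a $d\times d$ standard Wishart matrix with $N$ degrees of freedom, we write $y=d/N$ and $Y_0=\{W-(1+y)I\}/\sqrt y$. The following facts are used.

**(F1)** The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [16]. If $d\to\infty$ and $y\to0$, the spectral distribution of $Y_0$ tends to the semicircle law [2]. By Cramér's moderate deviation theorem, $G(\sqrt{2s\ln p})=p^{-s+o(1)}$ for bounded $s\ge0$.

**(F2)** Let $\Psi$ be a function of a $d\times d$ Haar matrix that is $\kappa$-Lipschitz in Frobenius norm. It deviates from its mean or median by more than $t$ with probability at most $Ce^{-cdt^2/\kappa^2}$, and $\ln\mathrm Ee^{\Psi-\mathrm E\Psi}\le C\kappa^2/d$ [27, Chapter 5]. In particular, let $B$ be symmetric and orthogonally invariant with given eigenvalues, and put $B^\circ=B-(\operatorname{tr}B/d)I$. Each entry of $B^\circ$ has second moment at most $C\|B\|^2/d$. By a net argument, its leading $m\times m$ block has norm at most $C\|B\|\sqrt{m/d}$, except with probability $Ce^{-m}$.

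**(F3)** A standard Gaussian law conditioned on a compact convex body satisfies the Gaussian logarithmic Sobolev inequality [4]. By [11, Theorem 2.1], it therefore satisfies $\mathrm Ee^{\Psi-\mathrm E\Psi}\le\mathrm Ee^{|\nabla\Psi|^2}$ for Lipschitz $\Psi$.

**(F4)** Let $P_A$ be the law of a data matrix $X$ with $n$ iid $\mathcal N(0,I+A)$ rows, and let $\ell_A=dP_A/dP_0$. If $\|A\|,\|A'\|=o(1)$, Gaussian integration gives $\mathrm E_0\ell_A\ell_{A'}=\det(I-AA')^{-n/2}$. If also $A,A'\succeq0$, this is at most $\exp[\{1+o(1)\}n\operatorname{tr}(AA')/2]$. The same identity and the Cauchy–Schwarz inequality give $P_A(\mathcal B)\le P_{A'}(\mathcal B)^{1/2}e^{n\|A-A'\|_F^2}$ for every event $\mathcal B$.

**Lemma 1.** *Let $A,B\succeq0$ be $d\times d$ with eigenvalues $\alpha_i,\beta_j$. Suppose that $\operatorname{rank}A\le m$ and $2\|A\|\|B\|<d-m$. For Haar $O$,*

$$\mathrm E\,e^{\operatorname{tr}(AOBO^\top)}\le\prod_{i,j}\{1-2\alpha_i\beta_j/(d-m)\}^{-1/2}.$$

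**Proof.** Take $A$ diagonal, and generate the first $m$ rows $o_i$ of $O$ by Gram–Schmidt from standard Gaussian vectors $\xi_i$. Then $\mathrm E(\xi_i\mid o_1,\dots,o_m)=(\mathrm E\chi_{d-i+1})o_i$ and $(\mathrm E\chi_{d-i+1})^2\ge d-m$. By Jensen's inequality, the left side is at most $\mathrm E\exp\{\sum_i\alpha_i\xi_i^\top B\xi_i/(d-m)\}$, which is the right side. □

**Lemma 2.** *Assume (A1)–(A2) and $\Sigma\in\mathcal S(\omega)$, where $\omega=0$ is allowed. Then*

$$\operatorname{tr}S=p+\tau+O_P\{(\sqrt p+\tau)/\sqrt n\}.\tag{A.1}$$

*Suppose also that $\max_a\Sigma_{aa}\le1+4\sqrt{\ln(p)/N}$. Then $S$ can be coupled with a Gaussian sample covariance matrix $S^G$ having the same $n$ and $\Sigma$, as follows. Let $Y_J$ and $Z_a^G$ be computed from $S^G$ in place of $\tilde S$. W.h.p., for all $J$ with $\|Y_J\|\le b$ and all $m\le M$,*

$$\|\tilde Y_J-Y_J\|_F\le p^{-c},\qquad|\operatorname{tr}C_m(\tilde Y_J)-\operatorname{tr}C_m(Y_J)|\le\sqrt k\,p^{-c}.\tag{A.2}$$

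*If $\omega=0$ or $\gamma<1/2$, then also $\max_a|Z_a-Z_a^G|\le\delta'$ w.h.p.*

**Proof.** Take $\boldsymbol\mu=0$. We have $\operatorname{var}(\operatorname{tr}S)=\operatorname{var}(|\mathbf X_1|^2)/n+2\operatorname{tr}\Sigma^2/(nN)$ and

$$\operatorname{var}(|\mathbf X_1|^2)=\frac{\mathrm ER_1^4}{p(p+2)}\{2\operatorname{tr}\Sigma^2+(\operatorname{tr}\Sigma)^2\}-(\operatorname{tr}\Sigma)^2\le C\operatorname{tr}\Sigma^2.$$

This proves (A.1).

The Gaussian sample is obtained by replacing each $R_i$ by an independent $R_i'\sim\chi_p$. The vectors $\xi_i=\sqrt p\,\Sigma^{1/2}\mathbf U_i$ have uniformly sub-Gaussian coordinates. Both $\alpha_i=(R_i^2-R_i'^2)/p$ and $(R_i-R_i')/\sqrt p$ have second moment $O(1/p)$, and $\mathrm E\alpha_i=0$. Given the radii, Bernstein's inequality bounds all entries of $\sum_i\alpha_i\xi_i\xi_i^\top$, w.h.p., by

$$C\Big(\Big|\sum_i\alpha_i\Big|+\|\alpha\|_2\ln p\Big)=O_P(\sqrt{n/p}\,\ln p).$$

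In maximum norm, the two sample means are $O_P(\sqrt{\ln(p)/n})$ and differ by $O_P\{\sqrt{\ln(p)/(np)}\}$.

Since $\tau\le4k\sqrt{\ln(p)/N}$, it follows with (A.1) that $\tilde S=(1+\zeta)S^G+\Xi$, where

$$\max_{a,a'}|\Xi_{aa'}|=O_P(\ln p/\sqrt{np}),\qquad\sqrt n\,\zeta=O_P(k\sqrt{\ln p}/p+p^{-1/2}).$$

This gives the claim on $Z_a$ and the first part of (A.2). The second part follows, with a smaller $c$, from the Hoffman–Wielandt inequality, because $|C_m'|\le p^{o(1)}$ on $[-b-1,b+1]$. □

**Lemma 3.** *Let $d=k$. Write the eigenvalues of $Y_0$ as $x_i=z_i+1/z_i$ with $|z_i|\le1$, and define*

$$\Delta_m=2\sum_i\operatorname{Re}z_i^m-ke_m,\qquad\mathcal E=\frac{k\sum_if(1/|z_i|)}{1+y+b\sqrt y}+\sum_{m\ge1}e^{-m/k}\frac{\Delta_m^2}{4m}.$$

*(i) For every $t$, $\Pr(\mathcal E>t\text{ or }\|Y_0\|>b)\le(Cb)^ke^{-t}+2p^{-2k}$.*

*(ii) If $\mathcal E\le2L$ and $\|Y_0\|\le b$, then $\max_{m\le M}|\operatorname{tr}C_m(Y_0)-ke_m-\Delta_m|\le k^{2/5+o(1)}$.*

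**Proof.** (i) By (F1), $\|Y_0\|\le b$ except with probability $2p^{-2k}$. We work on this event, where $w_i=1+y+\sqrt y\,x_i=1+o(1)$. Put $\Phi_i=\{(N-k)\ln w_i-Nw_i\}/2$. By [1, Section 13.3], the unordered eigenvalues have density

$$a_{N,k}\prod_iw_i^{-1/2}e^{\Phi_i}\prod_{i<j}|x_i-x_j|,\qquad a_{N,k}=\frac{\pi^{k/2}(N/2)^{kN/2}y^{k(k+1)/4}}{k!\prod_{i\le k}\Gamma(i/2)\Gamma\{(N-k+i)/2\}}.$$

Stirling's formula gives $\ln\Gamma(i/2)=\varphi(i)-\varphi(i-1)-(\ln i)/4+O(1)$, with $\varphi(x)=(x^2/4)\ln(x/2)-3x^2/8$. Telescoping yields

$$\begin{aligned}\ln a_{N,k}+\frac k2\ln k&=\frac{3kN}4+\frac{(N-k)^2}4\ln(1-y)+O(k)\\&=\frac{k(N+k)}2-\sum_m\frac{k^2e_m^2}{4m}+O(k).\end{aligned}\tag{A.3}$$

Next we show that

$$\Phi_i-k\ln|z_i|+\frac{N+k}2-k\sum_m\frac{e_m}m\operatorname{Re}z_i^m\le-\frac{kf(1/|z_i|)}{1+y+b\sqrt y}.\tag{A.4}$$

We have $w_i=(1+\sqrt y\,z_i)(1+\sqrt y/z_i)$ and

$$k\sum_m\frac{e_m}m\operatorname{Re}z^m=(N-k)\ln|1+\sqrt y\,z|-N\sqrt y\operatorname{Re}z.$$

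So the left side of (A.4) vanishes when $|z_i|=1$. Otherwise $z_i=\pm1/\lambda$, and its derivative in $\lambda$ is $-k(x_i^2-4)/(2\lambda w_i)=-kf'(\lambda)/w_i$. Integration from $\lambda=1$ proves (A.4).

For the Vandermonde factor, put $\kappa=e^{-1/k}$. We have $|x_i-x_j|=|z_i-z_j||1-z_iz_j|/|z_iz_j|$ and $|z_i-z_j|\le|1-z_i\bar z_j|$. Also $|1-z|\le\kappa^{-1/2}|1-\kappa z|$ on the unit disc, and

$$\ln|(1-\kappa z_i\bar z_j)(1-\kappa z_iz_j)|=-2\sum_m\frac{\kappa^m}m\operatorname{Re}z_i^m\operatorname{Re}z_j^m.$$

Sum over all pairs, remove the diagonal, and use $1-\kappa|z_i|^2\ge1/(2k)$. With $s_m=\Delta_m+ke_m$, this gives

$$\sum_{i<j}\ln|x_i-x_j|\le-k\sum_i\ln|z_i|-\sum_m\frac{\kappa^ms_m^2}{4m}+\frac k2\ln k-\frac12\sum_i\ln|1-z_i^2|+Ck.\tag{A.5}$$

Since $|s_m|\le2k$ and $1-\kappa^m\le m/k$,

$$\frac{2ke_ms_m-\kappa^ms_m^2-k^2e_m^2}{4m}\le-\frac{\kappa^m\Delta_m^2}{4m}+k|e_m|,$$

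and $\sum_m|e_m|\le C$. By (A.3)–(A.5), the density is at most $C^ke^{-\mathcal E}\prod_i|1-z_i^2|^{-1/2}$. Finally $\int_{-b}^b|1-z^2|^{-1/2}dx\le Cb$, because $|1-z^2|=|z|\,|x^2-4|^{1/2}$. This proves (i).

(ii) Put $\beta_i=1-|z_i|^2$, which vanishes unless $z_i$ is real. The quantity to be bounded is at most $Mb^M\sum_i\beta_i$.

Let $\eta=k^{-1/5}$ and $s=1-\eta$. The function $\operatorname{Re}\{(1+sz^2)/(1-sz^2)\}$ is nonnegative on the disc, and it is at least $1/(\eta+\beta_i)$ at a real $z_i$. Its power series and the Cauchy–Schwarz inequality give

$$\sum_{\beta_i>0}\frac1{\eta+\beta_i}\le\frac{k\eta}{1-sy}+\sum_ms^m\Delta_{2m}\le C(k\eta+\sqrt{\mathcal E}/\eta).$$

Moreover $f(1/|z_i|)\ge\beta_i^3/12$ and $\beta_i\le2\eta^2/(\eta+\beta_i)+\beta_i^3/\eta^2$. Hence

$$\sum_i\beta_i\le C\{k\eta^3+\eta\sqrt{\mathcal E}+\mathcal E/(k\eta^2)\}\le Ck^{2/5}\ln p.\qquad\square$$

**Lemma 4.** *Let $d\asymp k$ and $N\in\{n-1,n\}$. Let $\Theta=\operatorname{diag}(\nu_1,\dots,\nu_d)$, where $C\sqrt{\ln p}\ge\nu_1\ge\dots\ge\nu_d\ge0$ and $\operatorname{tr}\Theta\le C\sqrt L$. Let $Y$ be the analogue of $Y_0$ for the covariance matrix $I+\sqrt y\,\Theta$, with eigenvalues $x_1\ge\dots\ge x_d$.*

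*(i) The spectral distribution of $Y$ tends to the semicircle law. For fixed $\eta\in(0,1)$, w.h.p., $x_1\le g\{(1+\eta)\max(\nu_1,1)\}$, and $x_j\ge g\{(1-\eta)\nu_j\}$ for all $j$ with $(1-\eta)\nu_j\ge1+\eta$.*

*(ii) If at most $\ln^2p$ of the $\nu_j$ exceed $2$, then $\operatorname{tr}C_m(Y)-\operatorname{tr}C_m(Y_0)=\operatorname{tr}\Theta^m+o_P(\sqrt L)$ for fixed $m$.*

**Proof.** The matrix $Y$ is similar to $Y_0+W^{1/2}\Theta W^{1/2}$.

(i) We adapt the resolvent argument of [9]. Let $d_0=\lfloor d^{0.9}\rfloor$. For $j>d_0$ we have $\nu_j\le d^{-0.39}$, so deleting these spikes moves every eigenvalue by $o_P(1)$. The remaining perturbation has rank $o(d)$, which gives the semicircle limit.

The Stieltjes transform of that law at $g(\theta)$ is $1/\theta$. Expand the resolvent in powers of $Y_0$, use $\|Y_0\|\to2$, and apply (F2) to each $WY_0^a$. It follows that the leading $d_0\times d_0$ block of $\theta W\{g(\theta)I-Y_0\}^{-1}$ is $I+o_P(1)$ in norm, uniformly in $\theta\ge1+\eta/2$.

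After the deletion, the number of eigenvalues above $g(\theta)$ equals the number of eigenvalues of $\Theta^{1/2}W\{g(\theta)I-Y_0\}^{-1}\Theta^{1/2}$ above $1$. These are $\{1+o_P(1)\}\nu_j/\theta$, uniformly in $j\le d_0$. Taking $\theta=(1+\eta/2)\max(\nu_1,1)$ and $\theta=(1-\eta/2)\nu_j$ proves (i).

(ii) We have $-\ln(1-sx+s^2)=\sum_mC_m(x)s^m/m$ and $(1-sx+s^2)^{-1}=\sum_a\tilde C_a(x)s^a$, where the $\tilde C_a$ are the orthonormal polynomials of the semicircle law. Put $B_a=\tilde C_a(Y_0)W$. Expanding $\ln\det(I-sY+s^2I)$ in $s$ gives

$$\operatorname{tr}C_m(Y)-\operatorname{tr}C_m(Y_0)=\sum_{l=1}^m\frac ml\sum_{a_1+\dots+a_l=m-l}\operatorname{tr}(\Theta B_{a_1}\cdots\Theta B_{a_l}).$$

By (F2), both $\operatorname{tr}(\Theta B_a^\circ)$ and $\|\Theta^{1/2}B_a^\circ\Theta^{1/2}\|_F$ are $O_P(\operatorname{tr}\Theta/\sqrt d)=O_P(\sqrt{\ln p})$. Also $\|\Theta^{1/2}\|_F\le k^{1/4+o(1)}$. By the Cauchy–Schwarz inequality, replacing the factors $B_a$ one at a time by $(\operatorname{tr}B_a/d)I$ costs $O_P(k^{1/4+o(1)})$. Finally, $\operatorname{tr}B_a/d\to\mathbf 1(a=0)$ in probability and $\operatorname{tr}\Theta^l=O(\sqrt L)$. □

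The next two lemmas share a setting. Let $ck\le d\le k$, fix $\vartheta\in(1/2,1)$, and let $\nu_1\ge\dots\ge\nu_d\ge0$ satisfy

$$\sum_{\nu_j>\vartheta}\nu_j^2\le C\ln p,\qquad\sum_j\nu_j\le C\sqrt L.\tag{A.6}$$

Let $Q$ be the mixture of $P_A$ over $A=\sqrt{d/n}\,O\operatorname{diag}(\nu)O^\top$ with $O$ Haar. Put $\mathcal L=dQ/dP_0$ and

$$D^\circ=d\sum_jf(\nu_j)+\sum_{m\ge1}\frac1{4m}\Big(\sum_{\nu_j\le\vartheta}\nu_j^m\Big)^2=O(L).$$

**Lemma 5.** *Under (A.6), $\mathrm E_Q\ln\mathcal L\le D^\circ+o(L)$.*

**Proof.** We remove the spikes one at a time. Put $a_j=\sqrt{d/n}\,\nu_j=o(1)$. Let $Q_j$ be the invariant mixture in dimension $d_j=d-j+1$ with spikes $a_j,\dots,a_d$, and let $\mathrm{KL}_j$ be its Kullback–Leibler divergence from $P_0$. Let $\mathcal M_j$ be the average of $\ell_{a_jvv^\top}$ over unit vectors $v$.

Given the first eigenvector $v$, the data along $v$ and on $v^\perp$ are independent, and the latter have law $Q_{j+1}$. With $\mathcal I$ denoting mutual information,

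$$\mathrm{KL}_j+\mathcal I(v;X)=\mathrm E\ln\ell_{a_jvv^\top}+\mathrm{KL}_{j+1}.$$

The ratio $\ell_{a_jvv^\top}/\mathcal M_j$ is a probability density in $v$. Gibbs' inequality therefore gives $\mathcal I(v;X)\ge\mathrm E\ln(\ell_{a_jvv^\top}/\mathcal M_j)$, as in [7]. Thus

$$\mathrm{KL}_j\le\mathrm{KL}_{j+1}+\mathrm E_{Q_j}\ln\mathcal M_j.\tag{A.7}$$

We use this for $j\le d_0=\lfloor d^{0.9}\rfloor$, where $d_j/d\to1$.

*Small spikes.* If $\nu_j\le\vartheta$, Jensen's inequality, (F4) and Lemma 1 give

$$\mathrm E_{Q_j}\ln\mathcal M_j\le\ln\mathrm E_{Q_j}\mathcal M_j\le-\frac{1+o(1)}2\sum_{i\ge j}\ln(1-\nu_i\nu_j).\tag{A.8}$$

*Large spikes.* Let $\nu=\nu_j>\vartheta$, and take $Y$ as in Lemma 4, in dimension $d_j$ with $N=n$. For some $\nu'=\{1+o(1)\}\nu$,

$$\ln\ell_{a_jvv^\top}=-\{1+o(1)\}d\nu^2/4+d_j\nu'v^\top Yv/2.$$

For $B\succ0$, restricting the integral $\int e^{-d_jx^\top Bx/2}dx$ to the unit ball shows that

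$$\mathrm E_ve^{-d_jv^\top Bv/2}\le C\sqrt{d_j}\,e^{-d_j/2}(\det B)^{-1/2}.$$

Take $B=\nu'(xI-Y)$ with $x=(1+\eta)(\nu+1/\nu)$ and $\eta>0$ fixed. By Lemma 4(i), $x-x_1\ge\eta$ w.h.p. With $\theta=\max(\nu,1/\nu)$, the logarithmic potential of the semicircle law at $\nu+1/\nu$ is $\ln\theta+1/(2\theta^2)$. Hence

$$d_j^{-1}\ln\det(xI-Y)\ge\ln\theta+1/(2\theta^2)-o_P(\nu^2).$$

For bounded $\nu$ this follows from weak convergence, and for $\nu\to\infty$ it follows from $x-x_1\ge\eta$. Substitution gives $\ln\mathcal M_j\le df(\nu)+\{C\eta+o_P(1)\}d\nu^2$.

Always $\ln\mathcal M_j\le d\nu\|Y\|$, and $\mathrm E\|Y\|^2=O(\nu^2)$ by (F1). We may therefore take expectations and let $\eta\downarrow0$, obtaining

$$\mathrm E_{Q_j}\ln\mathcal M_j\le df(\nu_j)+o(d\nu_j^2),\tag{A.9}$$

uniformly in these $j$. By (A.6), the errors sum to $o(L)$.

*The remainder.* Let $j=d_0+1$, and let $\bar a$ be the mean of the remaining spikes. Since $\ln\ell_{\bar aI}$ is affine in $\|X\|_F^2$,

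$$\mathrm{KL}_j=\mathrm{KL}(P_{\bar aI}\|P_0)+\mathrm{KL}(Q_j\|P_{\bar aI})\le\frac{1+o(1)}4\Big(\sum_{i>d_0}\nu_i\Big)^2+\ln\mathrm E\det(I-BB')^{-n/2}.\tag{A.10}$$

Here $B,B'$ are independent copies of the traceless matrix $(A-\bar aI)/(1+\bar a)$, with $A$ drawn as in $Q_j$. The remaining $\nu_i$ are at most $d^{-0.39}$, so $n^2\|B\|^2\|B\|_F^2\le d^{1.34}$. Also $-\ln\det(I-BB')\le\operatorname{tr}(BB')+\|BB'\|_F^2$. By (F2), the last term of (A.10) is $O(d^{0.34})$.

Now add (A.8)–(A.10) along (A.7). The second term of $D^\circ$ equals $-\frac14\sum\ln(1-\nu_i\nu_j)$, summed over all pairs with $\nu_i,\nu_j\le\vartheta$. The excess diagonal terms in (A.8) total $O(\sqrt L)$. □

**Lemma 6.** *Under (A.6), for each $\eta>0$ we eventually have $Q(\ln\mathcal L>D^\circ+\eta L)\le e^{-c'L}$. The constant $c'>0$ depends only on $\eta$, $\gamma$ and the constants in (A.6).*

**Proof.** For two independent copies $A,A'$, the overlap $R=n\operatorname{tr}(AA')/2$ is distributed as $(d/2)\sum_{i,j}\nu_i\nu_jO_{ij}^2$. Fix $a>0$ with $(1+2a)\vartheta^2<1-a$. The terms with $\max(\nu_i,\nu_j)>\vartheta$ total at most $d\sum_{\nu_i>\vartheta}\nu_i^2\le CL$. Those with $i>ad$ total at most $(\sum_i\nu_i)^2/(2a)\le CL$. Lemma 1 applies to the rest. Therefore $\mathrm Ee^{(1+2a)R}\le e^{CL}$.

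Let $\langle\cdot\rangle$ denote expectation over two independent posterior draws given $X$. By Jensen's inequality and (F4),

$$\mathrm E_Q\{e^{a\langle R\rangle}\mathbf 1(\mathcal L>1)\}\le\mathrm E_0(\mathcal L^2\langle e^{aR}\rangle)\le\mathrm Ee^{(1+2a)R}\le e^{CL}.\tag{A.11}$$

Since $\mathcal L$ is rotation invariant, we may take $X=Z\Sigma_0^{1/2}$, with $Z$ standard Gaussian and $\Sigma_0=I+o(1)$ fixed. Let $\tilde{\mathrm E}$ be expectation conditional on $\|Z\|\le2\sqrt n$. This event fails with probability at most $2e^{-n/4}$, and $L=o(n)$.

Put $\Psi=(\ln\mathcal L)_+$. As is familiar from spin glasses, its gradient is controlled by the overlap. Indeed, $\nabla_X\ln\mathcal L=X\langle A(I+A)^{-1}\rangle$, so $|\nabla_Z\Psi|^2\le10\langle R\rangle\mathbf 1(\mathcal L>1)$ almost everywhere on the conditioning event. By (F3), Hölder's inequality and (A.11),

$$\tilde{\mathrm E}e^{s(\Psi-\tilde{\mathrm E}\Psi)}\le e^{Cs^2L}\qquad(10s^2\le a).$$

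Lemma 5 and $\mathrm E_Q(\ln\mathcal L)_-\le1$ give $\tilde{\mathrm E}\Psi\le D^\circ+o(L)$. Markov's inequality with a small fixed $s$ completes the proof. □

**Proof of Theorem 1.** Let $\mathcal E_J$ be the quantity $\mathcal E$ of Lemma 3 for $Y_J$. Since $\binom pk\le e^{L+k}$, w.h.p. all $J$ satisfy $\|Y_J\|\le b$ and $\mathcal E_J\le L+Ck\ln\ln p$.

By (A.2), $\tilde x_i-\delta$ does not exceed the $i$th eigenvalue of $Y_J$. By (A.2) and Lemma 3(ii), $\operatorname{tr}C_m(\tilde Y_J)-ke_m$ differs from $\Delta_m$ by at most $k^{1/2-c}$. As $b\sqrt y=O(\delta^2)$, w.h.p.

$$\max_JT_J\le\{1+O(\delta^2)\}\max_J\mathcal E_J+o(k)\le\{1+O(\delta^2)\}L<(1+\delta)L.$$

The $Z_a^G$ are iid with tail $G$, and $Z_a\le Z_a^G+\delta'$ for all $a$, w.h.p. So (R2) has vanishing probability by (F1), and (R3) by Chebyshev's inequality. For (R4), use (A.1). □

**Proof of Theorem 2.** In case (c), (R4) occurs w.h.p. by (A.1).

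Under (A1), $v^\top Sv/v^\top\Sigma v=1+O_P(n^{-1/2})$ for any deterministic $v\ne0$. Let $\theta=\max_a\Sigma_{aa}-1$, so that $\tau\le k\theta$. By (A.1),

$$\max_a\tilde S_{aa}\ge\frac{1+\theta}{1+k\theta/p}\{1+O_P(n^{-1/2})\}.$$

The fraction increases with $\theta$, so (R2) occurs w.h.p. if $\theta>4\sqrt{\ln(p)/N}$. Assume the opposite from now on. Then Lemma 2 applies and $\sum_j\lambda_j\le C\sqrt L$. Let $J$ be the true support.

*Case (b).* The shifts $\xi_a=\sqrt{N/2}\,(\Sigma_{aa}-1)$, $a\in J$, are at most $\sqrt{8\ln p}$. Their mean is eventually at least $(1+\epsilon)\sqrt{2\rho\ln p}$. Hence at least $ck$ of them exceed $\sqrt{2\rho'\ln p}$, where $\rho'=(1+\epsilon)\rho$.

Generate $S^G$ from $N$ centered Gaussian vectors, each the sum of a signal with covariance $\Sigma-I$ and standard noise. Given the signals, the $NS_{aa}^G$ are independent noncentral chi-squares. Their noncentralities are $\{1+o_P(1)\}N(\Sigma_{aa}-1)$, uniformly in $a$. The cross term between signal and noise is nonnegative with probability at least $1/2$, independently of the length of the noise. So the conditional probability that $Z_a^G>u+2\delta'$ is at least $G[u+2\delta'-\{1-o_P(1)\}\xi_a]/2$.

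Write $q$ also for its limit. Then $q>\rho$ and $\gamma-(\sqrt q-\sqrt\rho)^2=(1-q)/2$. Because $\rho'>\rho$, the set $J$ contributes at least $p^{(1-q)/2+c}$ to the count in (R3), w.h.p.

The density corresponding to $G$ decreases on $[0,\infty)$, so $G(u)-G(u+2\delta')\le2\delta'G(u-1)$. Since $k\le\sqrt p$, the other coordinates contribute at least $pG(u)-p^{(1-q)/2+o(1)}$ w.h.p. Thus (R3) occurs w.h.p.

*Case (a).* If $\lambda_1>3\sqrt{\ln p}$, the variance along the leading eigenvector gives $\tilde x_1\ge\{3-o_P(1)\}\sqrt{\ln p}$. Then $T_J>2L$ w.h.p.

Otherwise Lemma 4 applies with $\nu_j=\lambda_j\sqrt{N/n}$, and $\|Y_J\|\le b$ w.h.p. Let $r$ be the number of $j$ with $(1-\epsilon/2)\lambda_j>1$. By Lemma 4(i) with $\eta=\epsilon/5$ and (A.2), the first term of (3) is w.h.p. at least

$$k\sum_{j\le r}f\{(1-\epsilon/3)\lambda_j\}\ge ckr.$$

This suffices if $r>\ln^2p$.

If $r\le\ln^2p$, put $\vartheta=(1-\epsilon)/(1-\epsilon/2)<1$. For $m\le M$,

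$$\sum_j\{(1-\epsilon)\lambda_j\}^m\le p^{o(1)}+C\vartheta^{m-1}\sqrt L.$$

So, for some fixed $M_0$, the terms with $m>M_0$ in $D\{(1-\epsilon)\omega\}$ total at most $\epsilon L/2$.

For a single null block, Lemma 3 gives $\mathcal E=O_P(k\ln\ln p)$, and hence $\operatorname{tr}C_m(Y_0)-ke_m=o_P(\sqrt L)$ for fixed $m$. By Lemma 4(ii) and (A.2), $\operatorname{tr}C_m(\tilde Y_J)-ke_m=\sum_j\lambda_j^m+o_P(\sqrt L)$ for $m\le M_0$. Using (5),

$$T_J\ge\Big(\frac{1-\epsilon/3}{1-\epsilon}\Big)^2(1-\epsilon/2)L-o_P(L).$$

The coefficient of $L$ exceeds one, so (R1) occurs w.h.p. □

**Proof of Theorem 3.** We use a truncated second moment, in the tradition of [13,22]. The prior makes a bounded number of leading eigenvectors flat and the others rotation invariant.

Put $\vartheta=1-\epsilon/4$ and $\Lambda=\operatorname{diag}(\lambda)$. The hypothesis and (5) give

$$\sum_{\lambda_j>\vartheta}\lambda_j^2\le C\ln p,\qquad\operatorname{tr}\Lambda\le2\sqrt L,\qquad D(\omega)\le L/(1+\epsilon)^2.\tag{A.12}$$

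Pass to a subsequence along which $\lambda_j^2/\ln p\to\alpha_j$ for each $j$. The $\alpha_j$ are nonincreasing and summable, so $r\alpha_{r+1}\to0$ as $r\to\infty$. We shall fix a small $t_0>0$ in Step 3, and then a large integer $r$ in Step 4. Constants $C$ depend on neither.

*Step 1: the prior.* Let $k'=2^r\lfloor k/2^r\rfloor$. Let $H$ be the $k\times r$ matrix whose first $k'$ rows run equally often through $\{\pm1/\sqrt{k'}\}^r$ and whose other rows vanish. Complete it to an orthogonal matrix $(H,U)$. Write $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of order $r$, and put

$$B=\Delta(H\Lambda_1H^\top+UO\Lambda_2O^\top U^\top)\Delta,$$

where $O$ is Haar and $\Delta$ is an independent diagonal matrix of random signs.

Split $B=B^++B^-$. Here $B^+$ carries the spikes with $j\le r$ or $\lambda_j>\vartheta$, and $V^+$ is the matrix of their eigenvectors. A subscript $I$ selects a principal submatrix of $B$ or $B^\pm$, and selects rows of $H$, $U$ or $V^+$. Let $\mathcal G$ be the event that, for all nonempty $I$ and $t=|I|/k$,

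$$\max_a|B_{aa}-\operatorname{tr}\Lambda/k|\le k^{-0.6},\qquad\|V_I^+\|^2\le Ct^{2/3},\qquad\|B_I^-\|\le Ct^{2/5}.\tag{A.13}$$

We check that $\mathcal G$ holds w.h.p. The function $|U_{\{a\}}O\Lambda_2^{1/2}|$ is $\sqrt{\lambda_1}$-Lipschitz, with mean square $\operatorname{tr}\Lambda/k+O(k^{-1+o(1)})$. By (F2), the first bound holds even with $k^{-3/4+o(1)}$.

For a unit vector $v$, Khintchine's inequality gives $\sum_a(Hv)_a^6\le15/k'^2$. Hölder's inequality then gives $\|H_I\|^2\le Ct^{2/3}$. For a diagonal $0\preceq\Theta\preceq I$, use (F2), a net of size $5^{|I|}$, and a union bound. They show that w.h.p., for all $I$,

$$\|U_IO\Theta^{1/2}\|^2\le C\{\operatorname{tr}\Theta/k+t\ln(e/t)\}.$$

Apply this to the indicator of the spikes above $\vartheta$, whose trace is $O(\ln p)$, and to the part of $\Lambda_2$ not above $\vartheta$, whose trace is $O(\sqrt L)$. Since $t\ge1/k$, the other two bounds follow.

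Draw $B$ conditionally on $\mathcal G$, and embed $\sqrt{k/n}\,B$ in a $p\times p$ matrix by a uniformly random injection. Adding $I_p$ gives a prior on $\mathcal S(\omega)$.

*Step 2: truncation.* Let $Q_J$ be the law of the data given that the injection has image $J$. For $I\subset J$, let $\mathcal L_I$ be the likelihood ratio of the columns in $I$. It does not depend on $J$. In the rest of the proof, with $X_a$ the $a$th column of the data matrix, put

$$Z_a=\frac{|X_a|^2-n}{\sqrt{2n}},\qquad\xi=\frac{\operatorname{tr}\Lambda}{\sqrt{2k}}\le\sqrt{2\ln p},\qquad u=\xi+\sqrt{2(\gamma+t_0)\ln p}.$$

Let $\mathcal A_J$ be the event that $Z_a\le u$ for all $a\in J$ and that

$$\mathcal L_I\le(p/k)^{|I|/(1+\epsilon)}\quad\text{for all }I\subset J\text{ with }|I|>t_0k.\tag{A.14}$$

Put $\tilde{\mathcal L}=\binom pk^{-1}\sum_J\mathcal L_J\mathbf 1(\mathcal A_J)$. It suffices to prove that $Q_J(\mathcal A_J)\to1$ and $\mathrm E_0\tilde{\mathcal L}^2\le1+o(1)$. Indeed, the untruncated likelihood ratio then tends to $1$ in $L^1(P_0)$.

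By (A.13), given the parameter, each $Z_a$ with $a\in J$ is $\xi+o(1)$ plus $1+o(1)$ times a standardized chi-square. So the conditions on $Z_a$ hold w.h.p. by (F1). Condition (A.14) is treated in Step 4.

Let $I=J\cap J'$. Under $P_0$ and given the columns in $I$, the variables $\mathcal L_J$ and $\mathcal L_{J'}$ are independent with mean $\mathcal L_I$. Hence $\mathrm E_0\tilde{\mathcal L}^2\le\sum_j\pi_jm_j$, where $\pi_j\le\binom kj(k/p)^j$ is the hypergeometric probability that $|I|=j$. Here $m_j$ is the null second moment of $\mathcal L_I$, restricted to those conditions that involve only $I$.

Clearly $m_0=1$. By (A.14),

$$\sum_{j>t_0k}\pi_jm_j\le2^ke^{-t_0\epsilon L/(1+\epsilon)}\to0.$$

*Step 3: small overlaps.* Let $1\le j\le t_0k$. The square $\mathcal L_I^2$ is an average of $\ell_A\ell_{A'}$, where $A=\sqrt{k/n}\,B_I$ and $A'=\sqrt{k/n}\,B_I'$ come from independent copies of $B$. We condition on the positions that $I$ occupies in the two copies.

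Put $s=(2\xi-u)_+$, $\beta=s\sqrt{2/n}$ and $\beta'=\beta/(1+\beta)$. Gaussian integration gives

$$\mathrm E_0\big(\ell_A\ell_{A'}e^{-s\sum_{a\in I}Z_a}\big)=e^{nj\beta/2}\det\{I-AA'+\beta(I+A)(I+A')\}^{-n/2}.$$

The matrix in braces equals $(1+\beta)(I+\beta'A)(I-\tilde A\tilde A')(I+\beta'A')$. Here $0\preceq\tilde A=(I+\beta'A)^{-1}A/(1+\beta)\preceq A$, and $\tilde A'$ is defined likewise. By (A.13), the logarithm of the expectation is at most

$$js^2/2-2js\xi+o(j\ln p)+\{1+o(1)\}k\operatorname{tr}(B_IB_I')/2.$$

Furthermore, (A.12)–(A.13) give $\|B_I^+\|_F^2\le Ct^{4/3}\ln p$ and $\operatorname{tr}B_I^+\le Ct^{2/3}\ln p$. Therefore

$$k\operatorname{tr}(B_IB_I')\le k\operatorname{tr}(B_I^-B_I'^-)+Cjt_0^{1/15}\ln p.$$

Now drop the conditioning on $\mathcal G$ in the second copy, at the cost of a factor $1+o(1)$. Lemma 1, applied to its Haar matrix, gives for small $t_0$

$$\ln\mathrm E\,e^{\{1+o(1)\}k\operatorname{tr}(B_I^-B_I'^-)/2}\le(1+Ct_0^{2/5})\operatorname{tr}B_I\operatorname{tr}\Lambda/2\le j(1+Ct_0^{2/5})\{\xi^2+o(1)\}.$$

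The indicator of the truncation is at most $\exp\{s\sum_{a\in I}(u-Z_a)\}$. Consequently

$$m_j\le2\exp\big[j\big\{\xi^2-s^2/2+(Ct_0^{1/15}+o(1))\ln p\big\}\big].\tag{A.15}$$

Suppose that $\gamma<1/2$. Then $\xi^2=2\varrho\ln p$ with $\varrho\le\rho/(1+\epsilon)^2$, and

$$\xi^2-s^2/2=\{2\varrho-(\sqrt\varrho-\sqrt{\gamma+t_0})_+^2\}\ln p.$$

The function $2\varrho-(\sqrt\varrho-\sqrt\gamma)_+^2$ increases strictly and equals $1-2\gamma$ at $\varrho=\rho$. So for a small fixed $t_0$ we have $\pi_jm_j\le(k^2/p)^jm_j\le2p^{-cj}$. These terms sum to $o(1)$.

Suppose instead that $\gamma>1/2$, so that $\xi^2=o(p/k^2)$. For $j\ge k\sqrt{k/p}$ we have $\pi_j\le(e\sqrt{k/p})^j$. By (A.15), these terms sum to $o(1)$ for a small fixed $t_0$.

For smaller $j$ we use the random signs. If $\Xi\succeq0$ has rank at most $k/2$ and $\lambda_1\|\Xi\|\to0$, then the unconditioned prior satisfies

$$\mathrm E\,e^{k\operatorname{tr}(\Xi B)}\le e^{C\operatorname{tr}\Xi\operatorname{tr}\Lambda}.\tag{A.16}$$

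For the Haar part, this is Lemma 1 given $\Delta$. For the $r$ flat columns, apply Hölder's inequality with $r$ factors. Each factor is bounded by $\mathrm Ee^{\varepsilon^\top\Xi'\varepsilon}\le\det(I-2\Xi')^{-1/2}$, valid for random signs $\varepsilon$ and $0\preceq\Xi'\prec I/2$.

Apply (A.16) first to the second copy, with $\Xi$ equal to $B_I$ padded with zeros. This is allowed because $t\le p^{-c}$, so that $\lambda_1\|B_I\|\to0$ by (A.13). Then apply it to the first copy, with $\Xi$ equal to $C\operatorname{tr}\Lambda/k$ times the coordinate projection on $I$. We get $m_j\le\{1+o(1)\}e^{Cj\xi^2}$. Finally, by comparison of the hypergeometric and binomial laws,

$$\sum_j\pi_je^{Cj\xi^2}\le\exp\{(k^2/p)(e^{C\xi^2}-1)\}\to1.$$

Thus $\mathrm E_0\tilde{\mathcal L}^2\le1+o(1)$ in both cases, for every fixed $r$.

*Step 4: large subsets.* It remains to show that (A.14) holds w.h.p. under $Q_J$. Fix $I$ with $t=|I|/k>t_0$, and let $\mathcal B$ be the event that its inequality fails. By Markov's inequality,

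$$P_0(\mathcal B)\le e^{-tL/(1+\epsilon)}.\tag{A.17}$$

Only (A.17) will be used about $\mathcal B$. We may therefore condition on the injection and the signs, and take $\Delta$ to be the identity.

Put $d=|I|-r$. Let $\Pi$ be an $|I|\times d$ matrix with orthonormal columns and $\Pi^\top H_I=0$. Then $U_I^\top\Pi$ has orthonormal columns, so $\Pi^\top B_I\Pi$ is orthogonally invariant. Write it as $O_1\operatorname{diag}(\theta)O_1^\top$, with $O_1$ Haar and independent of $\theta_1\ge\dots\ge\theta_d$.

The $\theta_i$ are the leading eigenvalues of $\Lambda_2^{1/2}\mathsf P\Lambda_2^{1/2}$, where $\mathsf P$ is a uniformly random projection of rank $d$ in $\mathbb R^{k-r}$. Apply (F2) to the first $\lfloor k^{0.9}\rfloor$ coordinates, and note that the later spikes are at most $k^{-0.39}$. This shows that $\|\Lambda_2^{1/2}\mathsf P\Lambda_2^{1/2}-t\Lambda_2\|\le k^{-0.04}$ w.h.p.

Put $\theta_i^\circ=\min(\theta_i,\,t\lambda_{r+i}+k^{-0.04})$. The function $\|\theta-\theta^\circ\|_2$ of $O$ has median zero, and it is $2\lambda_{r+1}$-Lipschitz by the Hoffman–Wielandt inequality. By (F2), it is at most $C\lambda_{r+1}$ except with probability $4^{-k}$. Outside that exceptional event, the matrix

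$$B^*=H_I\Lambda_1H_I^\top+\Pi O_1\operatorname{diag}(\theta^\circ)O_1^\top\Pi^\top$$

satisfies $\|B_I-B^*\|_F\le(\sqrt{2r}+C)\lambda_{r+1}$.

Given $\theta$, let $Q^*$ be the mixture over $O_1$ of $P_{\sqrt{k/n}\,B^*}$. By (F4) and Jensen's inequality,

$$Q_J(\mathcal B)\le2\cdot4^{-k}+2e^{Crk\lambda_{r+1}^2}\sup_\theta Q^*(\mathcal B)^{1/2}.\tag{A.18}$$

By (A.13), the supremum may be restricted to $\sum_i\theta_i\le t\operatorname{tr}\Lambda+k^{0.4}$.

The law $Q^*$ is a product of two factors. The first is Gaussian, on the orthogonal complement of the range of $\Pi$. Its log likelihood ratio has cumulant generating function $\{1+o(1)\}s(1+s)D_1$ for $0\le s\le1$, where

$$D_1=\frac k4\|H_I\Lambda_1H_I^\top\|_F^2\le\frac{k|I|}{4k'}\sum_{i\le r}\lambda_i^2\le tk\sum_{i\le r}f(\lambda_i)+o(L).$$

This is where the flatness of $H$ is needed. As $D_1\le L+o(L)$, this log likelihood ratio exceeds $D_1+\eta L$ with probability at most $e^{-\eta^2L/5}$, for fixed $\eta\in(0,1)$.

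The second factor is the mixture of Lemma 6 with $\nu_i=\theta_i^\circ\sqrt{k/d}$. Here

$$\nu_i\le\sqrt t\,\lambda_{r+i}+k^{-0.03},\qquad\sum_i\nu_i\le\sqrt t\operatorname{tr}\Lambda+o(\sqrt k).$$

So (A.6) holds with $(1+\vartheta)/2$ in place of $\vartheta$, and with constants independent of $r$. By (A.12) and $f'(\lambda)\le\lambda/2$,

$$d\sum_if(\nu_i)\le tk\sum_{i>r}f(\lambda_i)+o(L).$$

For each fixed $m$ we also have $\sum_i\nu_i^m\le\sqrt t\sum_i\lambda_i^m+o(\sqrt L)$. The case $m=1$ is displayed above. For $m\ge2$, the $\nu_i\le k^{-0.01}$ contribute $o(\sqrt L)$, and the others satisfy $\nu_i\le\{1+o(1)\}\sqrt t\,\lambda_{r+i}$. The series in $D^\circ/L$ has a uniformly geometric tail. Hence

$$D_1+D^\circ\le tD(\omega)+o(L)\le tL/(1+\epsilon)^2+o(L).$$

Take $\eta=t_0\epsilon/\{4(1+\epsilon)^2\}$. The two tail bounds and (A.17) give

$$Q^*(\mathcal B)\le e^{-\eta^2L/5}+e^{-c'L}+e^{tL/(1+\epsilon)^2+3\eta L}P_0(\mathcal B)\le e^{-c_*L},$$

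where $c_*>0$ does not depend on $r$.

Since $r\alpha_{r+1}\to0$, we can now fix $r$ so that eventually $Crk\lambda_{r+1}^2\le c_*L/4$. Then (A.18) is at most $2\cdot4^{-k}+2e^{-c_*L/4}$. Because $L/k\to\infty$, a union bound over the at most $2^k$ sets $I$ shows that (A.14) holds w.h.p. □
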